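\documentclass[11pt, letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\eps{\varepsilon}
\newcommand\dist{\operatorname{dist}}
\newcommand\osc{\operatorname{osc}}
\newcommand\one{\mathbf{1}}
\newcommand\p{\boldsymbol{p}}
\newcommand\q{\boldsymbol{q}}
\newcommand\uu{\boldsymbol{u}}
\newcommand\vv{\boldsymbol{v}}
\newcommand\ii{\boldsymbol{i}}
\newcommand\x{\boldsymbol{x}}
\newcommand\z{\boldsymbol{z}}
\newcommand\calA{\mathcal{A}}
\newcommand\calE{\mathcal{E}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\begin{document}

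\title{Tight Bounds on the Distance from Approximate to Exact Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far a function on the subsets of $n$ elements can be from every submodular function, given that it satisfies each submodular inequality up to an additive error $\eps$. This distance is the cost of repairing an inexact objective so that it can be passed to an algorithm for submodular functions. The best known bounds were $\Omega(\eps\sqrt n)$ and $O(\eps n^2)$ (Chierichetti--Dasgupta--Kumar, 2020). We show that the answer is $\Theta(\eps n^2)$ in the maximum norm and $\Theta(\eps n)$ in root mean square, even for monotone functions. For continuous submodularity there is no finite bound already in dimension six. In contrast, for $[0,1]$-valued set functions the root mean square distance is $O(\eps^{1/11})$, independently of $n$.
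\end{abstract}

\section{Introduction}
Submodular functions model diminishing returns, and they serve as objectives in many learning tasks, including sensor placement~\citep{KSG08}, dictionary selection~\citep{KC10} and feature selection~\citep{DK11}. In these tasks the objective is often estimated from data, or is submodular only under idealized assumptions. A natural weaker guarantee is that the defining inequality holds with a small error:
\begin{equation}\label{eq:approx}
f(A)+f(B)\ \ge\ f(A\cup B)+f(A\cap B)-\eps\qquad\text{for all } A,B\subseteq[n]\,.
\end{equation}
Such a function is called \emph{$\eps$-approximately submodular}.

Much of the theory of optimization with inexact objectives starts from a different assumption, namely that $f$ is pointwise close to a submodular function~\citep{HS16,HS17,EJ20}. Being within $\eps/4$ of a submodular function implies \eqref{eq:approx}. The basic question about the two models is the converse: how close to a submodular function does \eqref{eq:approx} force $f$ to be?

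For the two nearest relatives of submodularity the answer is reassuring. An approximately modular function is within $O(\eps)$ of a modular one~\citep{KR83}. An approximately convex function on $\R^n$ is within $O(\eps\log n)$ of a convex one~\citep{HU52,Cho84}. \citet{CDK20} raised the question for submodularity. They gave a filter which repairs any approximately submodular function by changing its values by at most $\eps n^2/16$, and an example which requires a change of $\Omega(\eps\sqrt n)$. To our knowledge, neither bound has been improved since. In this work we close the gap by showing that their filter is optimal up to a constant factor.

\medskip
{\bf Our Contributions.}
Let $\dist_r(f)$ denote the distance from $f$ to the set of submodular functions in the $L^r$ norm of the uniform distribution. Thus $r=\infty$ is the maximum error and $r=2$ is the root mean square error. Our main result determines the worst case of this distance for all $r\ge2$ at once.

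\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for all $\eps>0$ and all sufficiently large $n$.
\begin{itemize}[leftmargin=*,noitemsep,topsep=2pt]
\item There is an explicit $\eps$-approximately submodular function $f:2^{[n]}\to\R$ such that
\[
\dist_r(f)\ \ge\ c\,\eps\, n\min\{r,n\}\qquad\text{for all } 2\le r\le\infty\,.
\]
It is monotone, satisfies $f(\emptyset)=0$, and has values at most $O(\eps n^{10})$.
\item Every $\eps$-approximately submodular function satisfies $\dist_r(f)\le\frac14\eps\, n\min\{r,n\}$ for all $2\le r\le\infty$.
\end{itemize}
In particular, the worst-case distance is $\Theta(\eps n^2)$ for $r=\infty$ and $\Theta(\eps n)$ for $r=2$.
\end{thm}

The upper bound is attained by the filter of \citet{CDK20}. Our contribution is the lower bound, which improves theirs by a factor of $n^{3/2}$ and applies to every repair procedure, whatever its running time.

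The filter uses \eqref{eq:approx} only for pairs with $|A\setminus B|=|B\setminus A|=1$. Theorem~\ref{thm:main} shows that imposing all the other inequalities gains only a constant factor in the worst case. It therefore also settles the intermediate notion studied by \citet{CDK20}, in which the diminishing returns inequalities hold up to $\eps$.

Submodularity is also used on integer grids and continuous domains~\citep{Bach19}, with union and intersection replaced by the coordinatewise maximum and minimum. For convexity, the distance on a continuous domain is bounded in terms of $\eps$ and the dimension. We show that the analogous statement for submodularity is false.

\begin{thm}\label{thm:cont}
For all $\eps>0$ and $k\ge1$ there is an $\eps$-approximately submodular function on $\{0,\dots,k\}^6$ whose maximum-norm distance from every submodular function is at least $\eps(k-6)/28$. The same holds for a continuous function on $[0,1]^6$. Hence on $[0,1]^6$ the distance admits no bound in terms of $\eps$.
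\end{thm}

After exponentiation, this says that a density can satisfy the inequalities of multivariate total positivity~\citep{KR80} up to a factor arbitrarily close to one, without being within any prescribed factor of a totally positive density.

Finally, learning algorithms commonly assume that the target takes values in $[0,1]$, and they measure the error on average. In this setting the dependence on $n$ can be removed, at the price of a worse dependence on $\eps$.

\begin{thm}\label{thm:bounded}
Every $\eps$-approximately submodular function $f:2^{[n]}\to[0,1]$ satisfies $\dist_2(f)=O(\eps^{1/11})$, with a constant independent of $n$. For every sufficiently small $\eps$ there are $n$ and such a function with $\dist_2(f)=\Omega(\eps^{9/10})$.
\end{thm}

Unlike in Theorem~\ref{thm:main}, these two bounds do not match, and we have not optimized their exponents.

\medskip
{\bf Our Techniques.}
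The main obstacle to a lower bound is that violations of \eqref{eq:approx} add up. On a two-dimensional grid, the violation of a rectangle is the sum of the violations of its unit cells. If every cell is violated by $\eps$, then large rectangles are violated by much more. A checkerboard pattern avoids this, because its violations cancel. However, a checkerboard of amplitude $\eps$ can be erased by a change of only $\eps$.

We make erasing expensive by linking many checkerboards in a long chain. Their amplitudes are the increments of a single labeling, which grows by $\eps$ at each link. A function that stays close to ours must reproduce the total growth of the labeling, so it must keep a constant fraction of the amplitude on average. A submodular function that keeps a checkerboard of amplitude $\eps$ on an $m\times m$ grid has to bend by $\Omega(\eps m^2)$ across that grid.

The chain needs length $\Omega(n^2)$, and we index it by the parities of $\Theta(\log n)$ blocks of elements. Blocks of equal size would lose logarithmic factors. We avoid this by ordering the parity vectors along a Gray code, which uses its $j$-th coordinate in only about a $2^{-j}$ fraction of the steps. The first few blocks can then have linear size. For the $L^r$ bound, we measure the bending between slightly biased product distributions instead of between the corners of a grid.

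Theorem~\ref{thm:bounded} follows the plan of the junta theorem of \citet{FV16} for exactly submodular functions: fix a few influential elements, and prove concentration over the others. Concentration arguments that sum marginal values over all elements would lose $\eps n$ here. We use Talagrand's convex distance inequality instead, which lets us apply \eqref{eq:approx} a number of times that does not depend on $n$.

\medskip
{\bf Other Related Work.}
The closest work is that of \citet{CDK20}, from which we borrow two devices. Their example, like ours, depends only on the sizes of the intersections of a set with fixed blocks. It also uses large penalties to make unwanted inequalities hold automatically. Its values are exponentially large in magnitude, whereas ours are polynomial.

Approximate modularity was studied algorithmically by \citet{CDDK15} and \citet{FFT17}, and the latter also improved the constant of \citet{KR83}. The submodularity ratio of \citet{DK11} is a multiplicative relaxation, which is incomparable with \eqref{eq:approx}. \citet{SV14} relate violated inequalities to the distance from submodularity in property testing. There the distance counts how many values must be changed, and ignores the size of the changes.

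\section{Preliminaries}\label{sec:prelim}
{\bf Approximate Submodularity.}
We work with three lattices: the subsets of a finite set, integer grids, and cubes $[0,1]^D$. For a function $f$ on a lattice we write
\[
\Delta_f(x,y)=f(x\vee y)+f(x\wedge y)-f(x)-f(y)\,.
\]
This is linear in $f$, and it vanishes when $x$ and $y$ are comparable.

\begin{definition}
A function $f$ is \emph{$\eps$-approximately submodular} if $\Delta_f(x,y)\le\eps$ for all $x,y$. It is \emph{submodular} if this holds with $\eps=0$.
\end{definition}

For a set function let $\partial_if(S)=f(S\cup\{i\})-f(S\setminus\{i\})$. Applying \eqref{eq:approx} to $R\cup\{i\}$ and $S\setminus\{i\}$ gives
\begin{equation}\label{eq:dr}
\partial_if(S)\le\partial_if(R)+\eps\qquad\text{whenever }R\subseteq S\,.
\end{equation}
For distinct $a,b\notin R$ we have $\partial_a\partial_bf(R)=\Delta_f(R\cup\{a\},R\cup\{b\})$. It is standard that a set function is submodular if and only if all these second differences are nonpositive.

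\medskip
{\bf Distances and Conventions.}
We write vectors in bold. We let $\|f\|_r=(\E|f(S)|^r)^{1/r}$ for a uniformly random set $S$, and $\|f\|_\infty=\max_S|f(S)|$. Then $\dist_r(f)$ is the infimum of $\|f-g\|_r$ over submodular $g$, and it is nondecreasing in $r$.

By scaling, it suffices to prove Theorems~\ref{thm:main} and~\ref{thm:cont} for $\eps=1$. Adding a multiple of $|S|$ to $f$ changes neither $\Delta_f$ nor $\dist_r(f)$. We may also enlarge the ground set by elements that $f$ ignores. This preserves approximate submodularity. It does not decrease $\dist_r(f)$, because we can restrict any submodular approximation to the best fixed choice of the new elements.

\medskip
{\bf The Quadratic Filter.}
The next lemma is the filter of \citet{CDK20}, with its error measured in $L^r$.

\begin{lem}\label{lem:filter}
If $f:2^{[n]}\to\R$ is $\eps$-approximately submodular, then $\dist_r(f)\le\frac14\eps\,n\min\{r,n\}$ for all $2\le r\le\infty$.
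\end{lem}
\begin{proof}
Let $Z(S)=|S|-n/2$ and $g=f-\eps Z^2/2$. All second differences of $Z^2/2$ equal $1$, so $g$ is submodular. We have $\|f-g\|_r=\frac\eps2\|Z\|_{2r}^2$. Khintchine's inequality gives $\|Z\|_{2r}^2\le(2r-1)n/4$, and trivially $\|Z\|_{2r}^2\le n^2/4$.
\end{proof}

{\bf Gray Codes.}
The reflected Gray code lists all of $\{0,1\}^d$ as $\vv^0,\dots,\vv^{2^d-1}$. The vector $\vv^t$ is obtained from $\vv^{t-1}$ by flipping coordinate $j$, where $2^{j-1}$ is the largest power of two dividing $t$. Coordinate $j$ is therefore flipped exactly $2^{d-j}$ times.

\medskip
{\bf Convex Distance.}
The following inequality is needed only for Theorem~\ref{thm:bounded}.

\begin{thm}[{\citealp[Theorem 4.1.1]{Tal95}}]\label{thm:tal}
Let $\calA$ be a nonempty family of subsets of a finite set. Define
\[
d(S,\calA)^2=\min_\nu\sum_i\Pr_{T\sim\nu}[\,i\in S\triangle T\,]^2\,,
\]
where $\nu$ ranges over the distributions on $\calA$. For a uniformly random $S$ we have $\E\exp(d(S,\calA)^2/4)\le1/\Pr[S\in\calA]$.
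\end{thm}

\section{Construction}\label{sec:construction}
All our lower bounds use one construction. Its parameters are integers $d\ge1$ and $s\ge2$, block sizes $n_1,\dots,n_d\ge s-1$, and a \emph{labeling}
\[
\alpha:\{0,\dots,s-1\}^d\to\{0,\dots,\Lambda\}\,.
\]
Let $\osc_j(\uu)$ be the difference between the largest and the smallest label obtained by varying the $j$-th coordinate of $\uu$. Put
\[
c_j(\uu)=\max\{\osc_j(\uu)-1,\,0\}\,.
\]
Neither quantity depends on $u_j$.

The ground set $V$ consists of disjoint blocks $X_1,Y_1,\dots,X_d,Y_d$ with $|X_j|=|Y_j|=n_j$. Two elements are \emph{partners} if one lies in $X_j$ and the other in $Y_j$, for the same $j$. For $S\subseteq V$ let
\[
p_j=|S\cap X_j|\,,\qquad q_j=|S\cap Y_j|\,,\qquad u_j=p_j\bmod s\,,\qquad \chi=\Big(\sum_jq_j\Big)\bmod2\,.
\]
Let $W(S)=\binom{|S|}2-\sum_jp_jq_j$ be the number of pairs in $S$ that are not partners. With $M=4\Lambda(1+\sum_jn_j^2)$, we define
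\begin{equation}\label{eq:f}
f(S)=\alpha(\uu)\,\chi-P(S)\,,\qquad\text{where}\qquad P(S)=\sum_{j=1}^dc_j(\uu)\,p_jq_j+M\cdot W(S)\,.
\end{equation}
The three terms have the following roles.
\begin{itemize}[leftmargin=*,noitemsep,topsep=2pt]
\item The term $\alpha(\uu)\chi$ creates the oscillation that a nearby function has to reproduce.
\item The term $M\cdot W$ makes every inequality hold, except those that lie in a plane in which only $p_j$ and $q_j$ vary.
\item The term $c_j(\uu)p_jq_j$ takes care of the planes on which the labeling varies by more than $1$. It vanishes on the remaining planes, which are the ones used in the lower bound.
\end{itemize}

\begin{lem}\label{lem:approx}
The function $f$ is $1$-approximately submodular. Moreover, if $A\setminus B\subseteq X_j$ and $B\setminus A\subseteq Y_j$, then
\begin{equation}\label{eq:plane}
\Delta_P(A,B)=c_j(\uu(A))\cdot|A\setminus B|\cdot|B\setminus A|\qquad\text{and}\qquad|\Delta_{\alpha\chi}(A,B)|\le\osc_j(\uu(A))\,.
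\end{equation}
\end{lem}
\begin{proof}
For any $A$ and $B$, the quantity $\Delta_W(A,B)$ is the number of pairs in $(A\setminus B)\times(B\setminus A)$ that are not partners.

Suppose that $A\setminus B\subseteq X_j$ and $B\setminus A\subseteq Y_j$. Then $\Delta_W(A,B)=0$. The counts of the sets $A\cap B$, $A$, $B$, $A\cup B$ form a rectangle in the coordinates $(p_j,q_j)$, and all their other counts agree. For $l\ne j$ the term $c_l(\uu)p_lq_l$ does not depend on $q_j$, so it contributes nothing to $\Delta_P$. The coefficient $c_j$ is the same at all four sets, which gives the first part of \eqref{eq:plane}. The second part follows from
\[
\Delta_{\alpha\chi}(A,B)=\big(\alpha(\uu(A))-\alpha(\uu(B))\big)\big(\chi(B)-\chi(A)\big)\,.
\]

Now let $A$ and $B$ be any incomparable sets. The function $f+MW$ is bounded by $M/4$ in absolute value. Hence $\Delta_f(A,B)\le0$ if $\Delta_W(A,B)\ge1$. Otherwise every element of $A\setminus B$ is a partner of every element of $B\setminus A$. After possibly exchanging $A$ and $B$, we can apply \eqref{eq:plane} for some $j$, and we get $\Delta_f(A,B)\le\osc_j(\uu(A))-c_j(\uu(A))\le1$.
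\end{proof}

We can also view $f$ as a function of $(\p,\q)$ on the grid $\Gamma=\{(\p,\q):0\le p_j,q_j\le n_j\}$. Order each block, and identify $(\p,\q)$ with the set containing the first $p_j$ elements of $X_j$ and the first $q_j$ elements of $Y_j$, for all $j$. This embeds $\Gamma$ as a sublattice of $2^V$. So $f$ is $1$-approximately submodular on $\Gamma$, and every submodular set function restricts to a submodular function on $\Gamma$.

\section{Path Framework and Worst-Case Analysis}\label{sec:worst}
In Section~\ref{sec:framework} we bound the distance of $f$ from submodularity in terms of paths along which the labeling grows slowly. In Section~\ref{sec:instances} we apply this bound to two labelings.

\subsection{Path Framework}\label{sec:framework}
We say that $\vv,\vv'\in\{0,\dots,s-1\}^d$ form a \emph{flat step in direction $j$} if they differ only in coordinate $j$ and $\osc_j(\vv)\le1$. Let
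\[
m_j=\lfloor(n_j+1)/s\rfloor\,,\qquad m'_j=\lfloor(n_j+1)/2\rfloor\,.
\]

\begin{lem}\label{lem:path}
Suppose that $\vv^0,\dots,\vv^T$ is a path of flat steps, of which $T_j$ are in direction $j$. If $g$ is submodular on $\Gamma$ and $|g-f|\le K$ everywhere on $\Gamma$, then
\[
|\alpha(\vv^T)-\alpha(\vv^0)|\ \le\ 4K+(4K+1)\sum_{j=1}^d\frac{T_j}{m_jm'_j}\,.
\]
\end{lem}
\begin{proof}
Let $h=g+P$, so that $|h-\alpha\chi|\le K$. We first extract from $h$ an estimate of the labeling. Draw $\ii$ uniformly from $\prod_j\{0,\dots,m_j-1\}$, and independently draw $\q$ uniformly from $\prod_j\{0,\dots,2m'_j-1\}$. The point $(s\ii+\vv,\q)$ lies in $\Gamma$ for every $\vv$, so we can define
\[
H(\vv)=2\,\E\big[h(s\ii+\vv,\q)\,(2\chi(\q)-1)\big]\,.
\]
Since $\chi(\q)$ is a uniform bit, replacing $h$ by $\alpha\chi$ in this formula gives exactly $\alpha(\vv)$. Therefore
\begin{equation}\label{eq:ends}
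|H(\vv)-\alpha(\vv)|\le2K\,.
\end{equation}

Next we show that $H$ changes little along a flat step. Let $\vv,\vv'$ be a flat step in direction $j$ with $v_j<v'_j$. Condition on $i_l$ and $q_l$ for all $l\ne j$. This fixes a plane in $\Gamma$ with coordinates $(p_j,q_j)$, on which $c_j=0$. For a rectangle $Q=[x,x']\times[y,y']$ in this plane, let
\[
\mu(Q)=h(x,y')+h(x',y)-h(x,y)-h(x',y')\,.
\]
By \eqref{eq:plane}, the penalty $P$ contributes nothing to $\mu(Q)$. Since $g$ is submodular, it follows that $\mu(Q)\ge0$. Also, $\mu(Q)$ is the sum of $\mu$ over the unit cells of $Q$. For the whole plane, the second part of \eqref{eq:plane} and the bound $|h-\alpha\chi|\le K$ give
\[
\mu\big([0,n_j]^2\big)\le4K+1\,.
\]

The factor $2\chi(\q)-1$ has opposite signs at $q_j=2t$ and $q_j=2t+1$. So, up to sign, the conditional value of $H(\vv')-H(\vv)$ is
\[
\frac1{m_jm'_j}\sum_{i=0}^{m_j-1}\ \sum_{t=0}^{m'_j-1}\mu\big([si+v_j,\,si+v'_j]\times[2t,\,2t+1]\big)\,.
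\]
These rectangles share no unit cell, so the double sum lies between $0$ and $4K+1$. Averaging over the conditioning yields
\[
|H(\vv')-H(\vv)|\le\frac{4K+1}{m_jm'_j}\,.
\]
We sum this along the path and apply \eqref{eq:ends} at its two ends.
\end{proof}

\subsection{Worst-Case Analysis}\label{sec:instances}
For Theorem~\ref{thm:main} we label the vertices of the Boolean cube by their position in the Gray code. We choose
\begin{equation}\label{eq:params}
s=2\,,\qquad d=\lceil6\log_2n\rceil\,,\qquad n_j=\Big\lfloor\frac n{4j^2}\Big\rfloor\,,\qquad\alpha(\vv^t)=t\,,\qquad\Lambda=2^d-1\,.
\end{equation}
We assume that $n$ is large enough that $n\ge4d^2$. Then $n_j\ge n/(8j^2)$ for every $j\le d$. Since $\sum_jj^{-2}<2$, we also have $|V|\le n$. As $s=2$ and consecutive labels differ by $1$, every step of the Gray code is flat.

\begin{lem}[Set functions]\label{lem:sup}
With the parameters \eqref{eq:params}, we have $\dist_\infty(f)=\Omega(n^2)$.
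\end{lem}
\begin{proof}
Let $g$ be submodular and let $K=\|f-g\|_\infty$. We apply Lemma~\ref{lem:path} to the entire Gray code, for which $T_j=2^{d-j}$ and $m_j=m'_j\ge n_j/2\ge n/(16j^2)$. This gives
\[
2^d-1\ \le\ 4K+(4K+1)\,2^d\cdot\frac{256}{n^2}\sum_{j\ge1}\frac{j^4}{2^j}\,.
\]
The series equals $150$. We add $1$ to both sides, divide by $2^d$, and use $2^{-d}\le n^{-2}$. The result is $4K+1\ge n^2/38401$.
\end{proof}

For Theorem~\ref{thm:cont} we need a long path of flat steps in a bounded number of coordinates. The median provides one.

\begin{lem}[Six dimensions]\label{lem:six}
Let $d=3$, $s=k+1$ and $n_1=n_2=n_3=\Lambda=k$, and let $\alpha(\uu)$ be the median of $u_1,u_2,u_3$. Then every submodular function $g$ on $\Gamma=\{0,\dots,k\}^6$ satisfies $\max_\Gamma|f-g|\ge(k-6)/28$.
\end{lem}
\begin{proof}
When one argument of the median varies, the median stays between the other two. So a step is flat whenever the two fixed coordinates differ by at most $1$. This holds for each of the steps
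\[
(t,t,t)\to(t+1,t,t)\to(t+1,t+1,t)\to(t+1,t+1,t+1)\,,\qquad t=0,\dots,k-1\,.
\]
Along this path the label grows by $k$. We have $T_j=k$, $m_j=1$ and $m'_j\ge k/2$. With $K=\max_\Gamma|f-g|$, Lemma~\ref{lem:path} gives $k\le4K+6(4K+1)$.
\end{proof}

Lemmas~\ref{lem:approx} and~\ref{lem:six} prove Theorem~\ref{thm:cont} on the grid. We pass to $[0,1]^6$ in Appendix~\ref{sec:cube}.

\section{Average-Case Analysis}\label{sec:avg}
The proof of Lemma~\ref{lem:path} uses the values of $g$ at the corners of a plane. Under the uniform distribution these corners have very small probability, so a bound on $\|f-g\|_2$ says little about them. We replace them by product distributions whose bias is small enough for the $L^r$ norm to control them.

Fix $2\le r\le n$ and let $\beta=\frac12\sqrt{r/n}$. Call a distribution on $2^V$ \emph{$\beta$-balanced} if it is a mixture of product distributions in which every element has probability in $[\frac12-\beta,\frac12+\beta]$.

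\begin{lem}[Change of measure]\label{lem:change}
Let $|V|\le n$ and let $\nu$ be $\beta$-balanced. For every function $\xi:2^V\to\R$ and every event $\calE$,
\[
\E_\nu\big[|\xi|\,\one_\calE\big]\le8\,\nu(\calE)^{1/3}\,\|\xi\|_r\,.
\]
\end{lem}
\begin{proof}
First let $\nu$ be a product distribution with marginals $(1+b_i)/2$, and let $\varphi$ be its density with respect to the uniform distribution. Since $\sum_ib_i^2\le4\beta^2n=r$, we have
\[
\E\varphi^4=\prod_i(1+6b_i^2+b_i^4)\le e^{6r}\,.
\]
Let $t=2r/(2r-3)\in(1,4]$ be the exponent conjugate to $2r/3$. By Jensen's inequality,
\[
\E\varphi^t=\E_\nu\varphi^{t-1}\le(\E_\nu\varphi^3)^{(t-1)/3}\le e^{2r(t-1)}\,.
\]
Hence $\|\varphi\|_t\le e^{2r(1-1/t)}=e^3$, and H\"older's inequality gives $\E_\nu|\xi|^{3/2}\le e^3\|\xi\|_r^{3/2}$. This last bound is preserved by taking mixtures. A second application of H\"older's inequality gives
\[
\E_\nu\big[|\xi|\one_\calE\big]\le\nu(\calE)^{1/3}\big(\E_\nu|\xi|^{3/2}\big)^{2/3}\le e^2\,\nu(\calE)^{1/3}\|\xi\|_r\,.\qedhere
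\]
\end{proof}

\begin{lem}[Distance in $L^r$]\label{lem:lr}
With the parameters \eqref{eq:params}, we have $\dist_r(f)=\Omega(rn)$, uniformly over $2\le r\le n$.
\end{lem}
\begin{proof}
Let $g$ be submodular. Put $\xi=g-f$, $K=\|\xi\|_r$ and $h=g+P=\alpha\chi+\xi$.

We draw a set $S$ by treating the $2d$ blocks independently, as follows. In each block we choose a uniformly random \emph{pivot} element and an independent uniform $\theta\in[\frac12-\beta,\frac12+\beta]$. We include the pivot with probability $\frac12$ and each other element with probability $\theta$, independently. The law $\nu$ of $S$ is $\beta$-balanced. Because of the pivots, the parities of the $2d$ counts are independent uniform bits. Define
\[
H(\vv)=2^{d+1}\,\E_\nu\big[h(S)\,(2\chi(S)-1)\,\one\{\uu(S)=\vv\}\big]\,.
\]
The part $\alpha\chi$ of $h$ contributes exactly $\alpha(\vv)$. By Lemma~\ref{lem:change} and $2^{-d/3}\le n^{-2}$,
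\begin{equation}\label{eq:ends2}
|H(\vv)-\alpha(\vv)|\le2^{d+1}\cdot8\cdot2^{-d/3}K\le2^d\cdot\frac{16K}{n^2}\,.
\end{equation}

\emph{One step.} Fix a direction $j$, and write $\uu_{-j}$ for $\uu$ with coordinate $j$ removed. Let $a\in X_j$ and $b\in Y_j$ be the pivots, and let $R=S\setminus\{a,b\}$. If $\vv,\vv'$ is a step of the Gray code in direction $j$, then
\[
H(\vv')-H(\vv)=\pm2^{d+1}\,\E\big[h(S)\,(-1)^{u_j(S)+\chi(S)}\,\one\{\uu_{-j}(S)=\vv_{-j}\}\big]\,.
\]
Condition on all the randomness except whether $a$ and $b$ are included. This determines the indicator, and the conditional mean of $h(S)(-1)^{u_j(S)+\chi(S)}$ is $\pm\frac14\partial_a\partial_bh(R)$. When the indicator equals $1$ we have $c_j=0$, so \eqref{eq:plane} gives $\partial_a\partial_bh(R)=\partial_a\partial_bg(R)\le0$. Therefore
\[
|H(\vv')-H(\vv)|\le2^{d-1}\,\E\big[-\partial_a\partial_bh(R)\,\one\{\uu_{-j}(S)=\vv_{-j}\}\big]\,.
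\]

\emph{All steps in one direction.} The $2^{d-j}$ steps in direction $j$ have distinct vectors $\vv_{-j}$. Let $\calE_j$ be the event that $\uu_{-j}(S)$ is one of these vectors. It has probability $2^{1-j}$, and it depends only on $S_0=S\setminus(X_j\cup Y_j)$. Let $D_j$ be the sum of $|H(\vv')-H(\vv)|$ over these steps. Then
\begin{equation}\label{eq:Dj}
D_j\le2^{d-1}\,\E\big[-\partial_a\partial_bh(R)\,\one_{\calE_j}\big]\,.
\end{equation}

We now use the multilinear extension~\citep{CCPV11}. Let $\Psi_{S_0}(\theta,\theta')$ be the mean of $h$ on the set obtained from $S_0$ by independently adding each element of $X_j$ with probability $\theta$ and each element of $Y_j$ with probability $\theta'$. Its mixed partial derivative is the sum of the expected second differences of $h$ over the $n_j^2$ pairs in $X_j\times Y_j$. Integrating this derivative over $[\frac12-\beta,\frac12+\beta]^2$ gives
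\[
\E\big[\partial_a\partial_bh(R)\mid S_0\big]=\frac1{(2\beta n_j)^2}\sum_{\sigma,\sigma'\in\{\pm1\}}\sigma\sigma'\,\Psi_{S_0}\big(\tfrac12+\sigma\beta,\tfrac12+\sigma'\beta\big)\,.
\]
We bound the contributions of $\alpha\chi$ and $\xi$ to the signed sum separately. The first is a difference of two means of $\alpha$ times a difference of two means of $\chi$. On $\calE_j$ its absolute value is at most $1$.

For the second, multiply by $\one_{\calE_j}$ and average over $S_0$. Each of the four terms becomes the mean of $\pm\xi\one_{\calE_j}$ under a $\beta$-balanced distribution, in which $\calE_j$ still has probability $2^{1-j}$. By Lemma~\ref{lem:change}, each is at most $8\cdot2^{(1-j)/3}K$ in absolute value. Since $(2\beta n_j)^2\ge rn/(64j^4)$, inequality \eqref{eq:Dj} becomes
\[
D_j\le2^{d-1}\cdot\frac{64j^4}{rn}\cdot2^{(1-j)/3}\,(1+32K)\,.
\]

\emph{The whole path.} Let $C=32\sum_{j\ge1}j^42^{(1-j)/3}$, which is finite. We sum over $j$ and apply \eqref{eq:ends2} at both ends of the Gray code:
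\[
2^d-1\ \le\ 2^d\cdot\frac{32K}{n^2}+2^d\cdot\frac{C(1+32K)}{rn}\,.
\]
As $r\le n$, this implies $1+32K\ge rn/(2C+2)$. Hence $K=\Omega(rn)$ for sufficiently large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Lemma~\ref{lem:filter}. For the lower bound, take $f$ from \eqref{eq:f} with the parameters \eqref{eq:params}, and pad the ground set to $n$ elements. Lemma~\ref{lem:approx} shows that $f$ is $1$-approximately submodular. Lemma~\ref{lem:lr} gives the distance bound for $r\le n$, and monotonicity in $r$ gives it for $r>n$.

We have $f(\emptyset)=0$, $M=O(n^8)$ and $|\partial_if|\le M/2+Mn\le2Mn$. So $f(S)+2Mn|S|$ is monotone, with values in $[0,4Mn^2]$. It has the same violations and the same distances as $f$.
\end{proof}

It remains to treat functions with values in $[0,1]$. The next lemma, which we prove in Appendix~\ref{sec:junta}, reduces the ground set to a size that does not depend on $n$.

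\begin{lem}[Approximation by a junta]\label{lem:junta}
Let $\delta>0$ be smaller than a suitable absolute constant. Let $f:2^{[n]}\to[0,1]$ be $\eps$-approximately submodular with $\eps\le\delta^3$. There is a set $J$ of size $O(\delta^{-9}\log^5(1/\delta))$ such that the conditional mean $f_J=\E[f(S)\mid S\cap J]$ satisfies $\|f-f_J\|_2\le7\delta$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Since $\dist_2(f)\le1$, we may assume that $\eps>0$ is small. Apply Lemma~\ref{lem:junta} with $\delta=\eps^{1/11}$. The function $f_J$ is an average of $\eps$-approximately submodular functions on $2^J$, so it is $\eps$-approximately submodular. Applying Lemma~\ref{lem:filter} on the ground set $J$ gives
\[
\dist_2(f)\le7\delta+\eps|J|/2=O(\delta)\,.
\]
For the lower bound, apply Theorem~\ref{thm:main} with $n=\lfloor c'\eps^{-1/10}\rfloor$. If the constant $c'$ is small enough, the function has values in $[0,1]$, and its distance is $\Omega(\eps n)=\Omega(\eps^{9/10})$.
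\end{proof}

\section{Discussion and Open Problems}
We have shown that subtracting a quadratic function of $|S|$ is an optimal way to restore submodularity in the worst case, up to a constant factor, in every $L^r$ norm with $r\ge2$. Our lower bounds concern the approximation of function values. They do not rule out better guarantees for algorithms that work with \eqref{eq:approx} directly, without repairing the objective first.

Several questions remain. We do not know the leading constant in Theorem~\ref{thm:main}, or the right order for $r=1$. For $[0,1]$-valued functions, the optimal exponent in Theorem~\ref{thm:bounded} lies between $1/11$ and $9/10$. We also do not know whether such functions admit a bound in the maximum norm that is independent of $n$ and tends to zero with $\eps$. Finally, Theorem~\ref{thm:cont} does not cover dimensions two through five. Dimension two is especially natural, since it asks whether an approximately Monge matrix is close to a Monge matrix.

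\appendix

\section{From the Grid to the Continuous Cube}\label{sec:cube}
Let $f$ be the function on $\{0,\dots,k\}^6$ from Lemma~\ref{lem:six}. For $\x\in[0,1]^6$ define
\[
\bar f(\x)=\E f(\lfloor k\x+\z\rfloor)\,,
\]
where $\z$ is uniform on $[0,1)^6$ and the floor is taken coordinatewise. This is the piecewise multilinear interpolation of $f$. It is continuous, and $\bar f(\x)=f(k\x)$ whenever $k\x$ is an integer point.

For fixed $\z$, the map $\x\mapsto\lfloor k\x+\z\rfloor$ commutes with coordinatewise maxima and minima. Hence $\bar f$ is an average of $1$-approximately submodular functions, and is itself $1$-approximately submodular. A submodular function on the cube restricts to a submodular function on $\{0,1/k,\dots,1\}^6$. By Lemma~\ref{lem:six}, it differs from $\bar f$ by at least $(k-6)/28$ at some point. This completes the proof of Theorem~\ref{thm:cont}.

\section{Junta Analysis}\label{sec:junta}
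In this section we prove Lemma~\ref{lem:junta}. Set
\[
L=16\ln(1/\delta)\,,\qquad m=\lceil1/\delta\rceil\,,\qquad w=\lceil4mL\rceil\,,\qquad\gamma=\delta/w\,.
\]
For small $\delta$, the assumption $\eps\le\delta^3$ implies $\eps\le\gamma/2$. Given $J\subseteq[n]$, call a set $S$ \emph{good} if $|\partial_if(S')|\le2\gamma$ for all $i\notin J$ and all $S'$ with $|S\triangle S'|\le w$.

We first choose $J$ so that most sets are good. The squaring step in the proof is a simple case of the boosting lemma of \citet{GV06}, which \citet{FV16} use for the same purpose.

\begin{lem}\label{lem:good}
There is a set $J$ with $|J|\le128(w+1)^3/(\gamma\delta)^2$ such that a uniformly random set is good with probability at least $1-2\delta^2$.
\end{lem}
\begin{proof}
Let $\rho=1/(4(w+1))$. Let $R$ contain each element independently with probability $\rho$, and put $I_i=\Pr[\partial_if(R)>\gamma]$.

Remove from $R$, one at a time, the elements $i\in R$ with $\partial_if(R)>\gamma$. By \eqref{eq:dr}, each removal decreases $f$ by more than $\gamma-\eps\ge\gamma/2$. So there are at most $2/\gamma$ such elements. Since $\partial_if(R)$ does not depend on whether $i\in R$, taking expectations gives
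\[
\sum_iI_i\le\frac2{\gamma\rho}=\frac{8(w+1)}\gamma\,.
\]
Let $\tau=\gamma\delta^2/(8(w+1)^2)$ and $J^+=\{i:I_i\ge\tau\}$. Then $|J^+|\le64(w+1)^3/(\gamma\delta)^2$.

Say that a set $T$ \emph{exposes} $i$ if some superset $T'\supseteq T$ has $\partial_if(T')>2\gamma$. In that case, \eqref{eq:dr} gives $\partial_if(R')>\gamma$ for every $R'\subseteq T$. If $T$ contains each element independently with probability $2\rho$, then it can be coupled to contain two independent copies of $R$. Hence it exposes $i$ with probability at most $I_i^2$.

Now draw $S$ uniformly, and split it into $w+1$ parts by assigning its elements independently and uniformly. Each part has the distribution of $T$ above. Any $S'$ with $|S\triangle S'|\le w$ contains one of the parts entirely. So the probability that $\partial_if(S')>2\gamma$ for some such $S'$ and some $i\notin J^+$ is at most
\[
(w+1)\sum_{i\notin J^+}I_i^2\le(w+1)\,\tau\cdot\frac{8(w+1)}\gamma=\delta^2\,.
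\]
The function $S\mapsto f([n]\setminus S)$ is also $\eps$-approximately submodular, and its marginal at $S$ is $-\partial_if([n]\setminus S)$. Applying the same argument to it gives a set $J^-$ which handles marginals below $-2\gamma$. We take $J=J^+\cup J^-$.
\end{proof}

Next we show that changes on disjoint sets of elements cannot all decrease $f$ by much.

\begin{lem}\label{lem:disjoint}
If the sets $S\triangle Z_1,\dots,S\triangle Z_m$ are pairwise disjoint, then
\[
f(S)\le\frac1m\sum_{l=1}^mf(Z_l)+\frac2m+3\eps\,.
\]
\end{lem}
\begin{proof}
By \eqref{eq:approx},
\[
f(Z_l)-f(S)\ge\big(f(S\cup Z_l)-f(S)\big)+\big(f(S\cap Z_l)-f(S)\big)-\eps\,.
\]
Let $U_l=S\cup Z_1\cup\dots\cup Z_l$ and $U'_l=S\cap Z_1\cap\dots\cap Z_l$, with $U_0=U'_0=S$. Disjointness gives $U_{l-1}\cap(S\cup Z_l)=S$ and $U'_{l-1}\cup(S\cap Z_l)=S$. So \eqref{eq:approx} also yields
\begin{align*}
f(S\cup Z_l)-f(S)&\ge f(U_l)-f(U_{l-1})-\eps\,,\\
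f(S\cap Z_l)-f(S)&\ge f(U'_l)-f(U'_{l-1})-\eps\,.
\end{align*}
We sum over $l$. Each of the two telescoping sums is at least $-1$, so $\sum_l(f(Z_l)-f(S))\ge-2-3m\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:junta}]
Take $J$ from Lemma~\ref{lem:good}. Its size is $O(w^5/\delta^4)=O(\delta^{-9}\log^5(1/\delta))$.

Fix the value of $S\cap J$. Until the last step, all probabilities are conditional on this value, and all families consist of sets that have this intersection with $J$. Let $t$ be the least number such that
\[
\calA=\{T:\ T\text{ is good and }f(T)\le t\}
\]
has probability at least $\delta^2$. If there is no such number, let $t=1$. In both cases $t\in[0,1]$ and
\begin{equation}\label{eq:low}
\Pr[f(S)<t]\le\delta^2+\Pr[S\text{ is not good}]\,.
\end{equation}
We claim that also
\begin{equation}\label{eq:high}
\Pr[f(S)>t+6\delta]\le\delta^2\,.
\end{equation}

This is trivial if $t=1$. Otherwise, Theorem~\ref{thm:tal} and Markov's inequality give
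\[
\Pr[d(S,\calA)^2>L]\le e^{-L/4}/\delta^2=\delta^2\,.
\]
Fix $S$ with $d(S,\calA)^2\le L$. Draw $T_1,\dots,T_{2m}$ independently from a distribution on $\calA$ that attains the convex distance. Let $B_l=S\triangle T_l$, and let $C_l=B_l\cap\bigcup_{l'\ne l}B_{l'}$. For $l\ne l'$ we have $\E|B_l\cap B_{l'}|=d(S,\calA)^2\le L$, and therefore $\E|C_l|\le2mL\le w/2$. By Markov's inequality, the expected number of indices with $|C_l|\le w$ is at least $m$. Fix an outcome with at least $m$ such indices, and keep exactly $m$ of them.

For these indices let $Z_l=T_l\triangle C_l$. The sets $S\triangle Z_l=B_l\setminus C_l$ are pairwise disjoint. The set $T_l$ is good, and $C_l$ consists of at most $w$ elements outside $J$. Hence
\[
f(Z_l)\le f(T_l)+2\gamma w\le t+2\delta\,.
\]
Lemma~\ref{lem:disjoint} now gives $f(S)\le t+2\delta+2/m+3\eps\le t+6\delta$, which proves \eqref{eq:high}.

Since $|f(S)-t|\le1$, inequalities \eqref{eq:low} and \eqref{eq:high} imply
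\[
\E(f(S)-t)^2\le38\delta^2+\Pr[S\text{ is not good}]\,.
\]
The conditional variance of $f$ is at most the left-hand side. Averaging over $S\cap J$ and using Lemma~\ref{lem:good}, we conclude that $\|f-f_J\|_2^2\le40\delta^2\le(7\delta)^2$.
\end{proof}

\end{document}
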